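# A Sharp Conservatism Exponent for Guaranteed Cost Decentralized Control of Symmetric Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_2$-guaranteed cost optimal decentralized control (ODC) problem is commonly replaced by a semidefinite programming (SDP) problem with a single block diagonal Lyapunov matrix. We determine the exponent of the worst-case loss for plants with symmetric stable state matrices and identity weights. The plant has either two subsystems with relative coupling at most $\varepsilon$, or one uncertain parameter of relative size at most $\varepsilon$, where $0<\varepsilon<1$. Let $n$ be the number of states and let $\alpha=\frac2\pi\arcsin\varepsilon$. When the static gain of the plant is bounded, we prove that the SDP value is at most $O((n\log n)^{\alpha})$ times the optimal cost. Then, for every $\gamma<\alpha$, we construct plants with condition number $O(n)$ on which the zero controller has bounded cost, while the controller designed by the SDP has true cost at least $n^{\gamma}$. Thus the worst-case loss is polynomial for every fixed coupling, however weak, and solving the SDP more accurately does not remove it.

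## 1 Introduction

Thermal networks, resistor–capacitor circuits and other diffusive processes are often divided into a few large regions, each operated by a controller that measures only its own states. Choosing these controllers to minimize a common quadratic cost is an optimal decentralized control (ODC) problem. The constraint on the gain makes this problem nonconvex, so it is usually replaced by a convex one.

A standard replacement is the parameterization of Geromel, Bernussou and Peres [1]. It requires one block diagonal matrix to satisfy the Lyapunov inequality at every vertex of an uncertainty polytope. The result is a semidefinite programming (SDP) problem whose value bounds the $\mathcal H_2$ cost from above. Ma et al. [2] solved it by an augmented Lagrangian method. Yang, Zhao, Li and Sun [3] developed an accelerated proximal ADMM with an $O(1/k)$ residual bound, and solved instances with a few subsystems and several hundred states. In this regime, it is natural to ask how the quality of the design depends on the size of the subsystems.

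The restriction is known to be conservative. Zheng et al. [4] and Sootla et al. [5] gave sufficient conditions for block diagonal solutions to exist, and Furieri et al. [6] enlarged the restriction by using separable Lyapunov functions. An example in [7] shows that a diagonal Lyapunov matrix may certify none of the stabilizing decentralized gains. In contrast, diagonal matrices lose nothing in the $\mathcal H_\infty$ analysis of positive systems [8]. We are not aware of an earlier sharp growth rate for the $\mathcal H_2$ loss with a fixed number of subsystems and a fixed coupling strength.

In this paper, we consider symmetric stable plants, for which the SDP is always feasible. One might expect the loss for two weakly coupled subsystems of this kind to be bounded by a constant. We show that its worst case is a power of the dimension, and we identify the power.

The exponent comes from the theory of conjugate functions. When time scales are widely separated, solving a Lyapunov equation amounts to recovering a triangular matrix from its symmetric part. This is the matrix analogue of recovering an analytic function from its real part, as developed by Matsaev, Gohberg and Krein [9]. The sharp scalar inequalities are due to Pichorides [10], Verbitsky [11] and Essén [12]. We borrow their scalar estimate and the idea of extremal functions with values in a sector. A theorem of Heinävaara [13] lets us pass from scalars to matrices.

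### 1.1 Main Contribution

All results concern symmetric stable plants with identity weights, having either two subsystems or two vertices, and relative coupling or uncertainty at most $\varepsilon\in(0,1)$ (Assumption 1). Put
$$\alpha:=\frac2\pi\arcsin\varepsilon .$$

- i) The SDP value is at most $C_\varepsilon(2+g)(\nu\log2\nu)^{\alpha}$ times the optimal decentralized cost (Theorem 3.3). Here $g$ is the static gain from input to state, and $\nu$ is the smaller of the dimension and the condition number of the nominal state matrix.

- ii) The exponent cannot be lowered. For every $\gamma<\alpha$, there are arbitrarily large plants with $g\le1$ and condition number $O(n)$ on which the zero gain costs at most $1/(1-\varepsilon)$. On these plants, every SDP solution within a factor two of optimality gives a controller whose true cost is at least $n^\gamma$ (Theorem 4.4).

- iii) The loss is not a price paid for robustness to time-varying parameters. On the same plants, the cost of the zero gain stays bounded under arbitrary switching (Remark 4.6).

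Section 2 describes the plants and a dual problem. Section 3 proves the upper bound, Section 4 gives the construction, and Section 5 concludes. A trace inequality is proved in Appendix A.

**Notation.**

- We write $\operatorname{sym}T=(T+T^\top)/2$ and $\langle S,T\rangle=\operatorname{Tr}(ST^\top)$. The coordinate vectors are $e_j$.
- $\|\cdot\|$ is the Euclidean or spectral norm. $\|T\|_p$ is the $\ell_p$ norm of the singular values of $T$.
- Complex powers use the principal branch. $\operatorname{Tr}T^q$ is the sum of the $q$th powers of the eigenvalues.
- If $-Z\preceq Y\preceq Z$, then $Y=Z^{1/2}RZ^{1/2}$ for a symmetric $R$ with $\|R\|\le1$. Consequently,
$$\|Y\|_p\le\|Z\|_p,\qquad |x^\top Yy|\le (x^\top Zx)^{1/2}(y^\top Zy)^{1/2}.\tag{1}$$

## 2 Decentralized control of symmetric systems

In this section, we state the control problem and its SDP model. We then derive the dual description used for the upper bound.

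### 2.1 Problem statement

Consider the system
$$\dot x=Ax+B_2u+w,\qquad z=(x,u),\qquad u=-Kx,$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $A\in\operatorname{conv}\{A^1,\dots,A^M\}$. The states are divided into $m$ subsystems, and row $j$ of $K$ is supported on subsystem $j$. This is the model of [3] with identity weights and a known input matrix.

If $K$ stabilizes every plant in the polytope, let
$$J(K):=\max_A\operatorname{Tr}\big((I+K^\top K)W_c\big),\qquad (A-B_2K)W_c+W_c(A-B_2K)^\top+I=0.$$
Otherwise, let $J(K)=\infty$. The optimal cost is $J^*:=\inf_KJ(K)$.

**Assumption 1.** There are $H\succ0$ and a symmetric $\Delta$ with $\|\Delta\|\le\varepsilon$, where $\varepsilon\in(0,1)$, such that one of the following holds for
$$H_\pm:=H^{1/2}(I\pm\Delta)H^{1/2}.$$

**Case 1** (two subsystems). We have $m=2$, $M=1$ and $A^1=-H_+$. The matrix $H$ is block diagonal, and $\Delta$ has zero diagonal blocks.

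**Case 2** (one uncertain parameter). We have $m=1$, $M=2$, $A^1=-H_+$ and $A^2=-H_-$.

Every negative definite matrix partitioned into two blocks falls under Case 1 for some $\varepsilon<1$. Likewise, every pair of negative definite matrices falls under Case 2. We define
$$\kappa:=\|H\|\,\|H^{-1}\|,\qquad \nu:=\min\{n,\kappa\},\qquad g:=\|H_+^{-1}B_2\|.$$

### 2.2 The SDP model and a dual problem

In the SDP of [2, 3], substitute $W_1=X$ and $W_2^\top=KX$, and eliminate $W_3$ by a Schur complement. This gives
$$
\begin{aligned}
V^*:=\inf_{X,K}\ &V(X,K):=\operatorname{Tr}X+\operatorname{Tr}(KXK^\top)\\
\text{s.t. }\ &(A^i-B_2K)X+X(A^i-B_2K)^\top+I\preceq0,\quad i=1,\dots,M,\\
&X\succ0\text{ is block diagonal},\quad K\text{ is decentralized}.
\end{aligned}\tag{2}
$$
A feasible pair satisfies $W_c\preceq X$ for every plant in the polytope. Hence $J^*\le J(K)\le V(X,K)$.

In Case 1, let $U=\operatorname{blkdiag}(I,-I)$. Then $UH_\pm U=H_\mp$, which allows us to treat the two cases together.

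**Lemma 2.1.** Under Assumption 1, there is an $X_0$ such that $(X_0,0)$ is feasible for (2) and $H_\pm X_0+X_0H_\pm\succeq I$. Moreover, $X_0$ can be chosen together with symmetric $Z,Y$ so that $-Z\preceq Y\preceq Z$ and, with $F:=Z+\Delta Y$,
$$\operatorname{sym}(H^{1/2}FH^{-1/2})=I,\qquad \operatorname{Tr}X_0=\tfrac12\langle Z,H^{-1}\rangle.\tag{3}$$

*Proof:* Minimize $\operatorname{Tr}X$ over symmetric $X$ subject to $H_\pm X+XH_\pm\succeq I$. Averaging the constraints gives $HX+XH\succeq I$, and therefore
$$X\succeq\tfrac12H^{-1}.\tag{4}$$
Large multiples of $I$ are strictly feasible. Thus a minimizer $X_0$ exists, together with multipliers $\widetilde Z_\pm\succeq0$ satisfying
$$\sum_\pm(H_\pm\widetilde Z_\pm+\widetilde Z_\pm H_\pm)=I,\qquad \sum_\pm\operatorname{Tr}\widetilde Z_\pm=\operatorname{Tr}X_0.$$
Put $Z_\pm=2H^{1/2}\widetilde Z_\pm H^{1/2}$, $Z=Z_++Z_-$ and $Y=Z_+-Z_-$. These identities become (3). In Case 1, replace $X_0$ by the block diagonal minimizer $(X_0+UX_0U)/2$. $\square$

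**Lemma 2.2.** Under Assumption 1,
$$\frac{\operatorname{Tr}H^{-1}}{2(2+g)}\le J^*\le J(0)\le\frac{\operatorname{Tr}H^{-1}}{2(1-\varepsilon)}.$$

*Proof:* For $K=0$ we have $W_c=-A^{-1}/2$ and $-A\succeq(1-\varepsilon)H$. This gives the upper bound.

Now take $A=-H_+$ and $P=H_+^{-1}/(2+g)$. Then
$$AP+PA+I-PB_2B_2^\top P\succeq\Big(\frac g{2+g}-\frac{g^2}{(2+g)^2}\Big)I\succeq0.$$
Adding $(K-B_2^\top P)^\top(K-B_2^\top P)$ gives
$$(A-B_2K)^\top P+P(A-B_2K)+I+K^\top K\succeq0.$$
Pairing with $W_c$ yields $J(K)\ge\operatorname{Tr}P$. Finally, $H_+\preceq2H$. $\square$

## 3 An upper bound for the SDP model

In this section, we bound a Schatten norm of the multiplier $Z$ and deduce a bound on $V^*$. Throughout,
$$1<p<\infty,\qquad q=\frac p{p-1},\qquad\theta=\frac{\pi}{2p}.$$
For $p>2$, we use the following matrix form of the inequality in [11, 12]. Its proof is in Appendix A.

**Lemma 3.1.** Let $p>2$, and let $T$ be a real square matrix with $P=\operatorname{sym}T\succ0$. Then
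$$\|T\|_q^q+\cot\theta\,\operatorname{Re}\operatorname{Tr}T^q\le(\sin\theta)^{-q}\|P\|_q^q.$$

**Proposition 3.2.** Suppose that $p\ne2$ and $\sin\theta>\varepsilon$. Then the matrix $Z$ of Lemma 2.1 satisfies $\|Z\|_p^p\le C_pn$, where
$$
C_p=\frac{\tan^{p-1}\theta}{\sin^p\theta-\varepsilon^p}\quad(p>2),\qquad
C_p=\frac{2\sin\theta}{p\cos^{p-1}\theta\,(\sin^2\theta-\varepsilon^2)}\quad(p<2).
$$

*Proof:* **The range $p>2$.** Given $P\succ0$, let $X\succ0$ solve $HX+XH=2H^{1/2}PH^{1/2}$, and put $T=H^{1/2}XH^{-1/2}$. Then $\operatorname{sym}T=P$ and $\operatorname{Tr}T^q=\|X\|_q^q$. By (3), $\langle F,T\rangle=\operatorname{Tr}X$. Hölder's inequality, (1) and Lemma 3.1 give
$$
\begin{aligned}
\langle Z,P\rangle&=\operatorname{Tr}X-\langle\Delta Y,T\rangle\le n^{1/p}\|X\|_q+\varepsilon\|Z\|_p\|T\|_q\\
&\le\big(n\tan^{p-1}\theta+\varepsilon^p\|Z\|_p^p\big)^{1/p}\big(\cot\theta\,\|X\|_q^q+\|T\|_q^q\big)^{1/q}\\
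&\le\big(n\tan^{p-1}\theta+\varepsilon^p\|Z\|_p^p\big)^{1/p}\,\|P\|_q/\sin\theta .
\end{aligned}
$$
Since $Z\succeq0$, the supremum of $\langle Z,P\rangle/\|P\|_q$ over $P\succ0$ is $\|Z\|_p$. Rearranging proves the claim.

**The range $p<2$.** On the convex set $\{(a,r):r\ge a^2\}$, define
$$\psi(a,r):=c_p\int_0^\infty\Big[\frac at-\frac12\log\Big(1+\frac{2a}t+\frac r{t^2}\Big)\Big]t^{p-1}\,dt,$$
where $c_p>0$ is fixed by $\psi(1,1)=1$. The integral converges, $\psi$ is convex, and $\psi(za,z^2r)=z^p\psi(a,r)$ for $z>0$.

The identity $\zeta^p=c_p\int_0^\infty[\zeta/t-\log(1+\zeta/t)]t^{p-1}dt$ holds for $\zeta>0$ by scaling. It extends analytically to $\zeta\notin(-\infty,0]$. For such $\zeta$,
$$\psi(\operatorname{Re}\zeta,|\zeta|^2)=\operatorname{Re}\zeta^p.\tag{5}$$

Consider $\zeta=e^{i\theta}\cos\theta$, which corresponds to the interior point $a=r=\cos^2\theta$. There $\psi=0$ and
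$$\partial_r\psi=-\frac{p\operatorname{Im}\zeta^{p-1}}{2\operatorname{Im}\zeta}=-\lambda,\qquad\lambda:=\frac{p\cos^{p-1}\theta}{2\sin\theta}.$$
Homogeneity gives $a\,\partial_a\psi+2r\,\partial_r\psi=0$ at this point, so $\partial_a\psi=2\lambda$. The tangent plane inequality, rescaled by $z>0$, reads
$$\psi(a,r)\ge\lambda z^{p-2}\big[z^2\sin^2\theta-(z^2-2az+r)\big].\tag{6}$$

By (3), every eigenvalue of $F$ has the form $1+i\tan\omega$ with $|\omega|<\pi/2$. Its $p$th power has real part $\cos(p\omega)/\cos^p\omega$. This is at most one, since its derivative for $\omega\ge0$ is $-p\sin((p-1)\omega)/\cos^{p+1}\omega\le0$. Hence $\operatorname{Re}\operatorname{Tr}F^p\le n$.

Work in an orthonormal basis with $Z=\operatorname{diag}(z_j)$. Hadamard's inequality gives
$$|\det(I+F/t)|^2\le\prod_j\big(1+2F_{jj}/t+\|Fe_j\|^2/t^2\big).$$
Summing (5) over the eigenvalues of $F$, we obtain
$$n\ge c_p\int_0^\infty\Big[\frac{\operatorname{Tr}F}t-\log|\det(I+F/t)|\Big]t^{p-1}dt\ge\sum_j\psi(F_{jj},\|Fe_j\|^2).$$

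If $z_j=0$, then $Fe_j=0$ and the $j$th term vanishes. For the other terms, we use (6) with $z=z_j$. Writing $Y=Z^{1/2}RZ^{1/2}$, we have
$$z_j^2-2F_{jj}z_j+\|Fe_j\|^2=\|\Delta Ye_j\|^2\le\varepsilon^2z_j\sum_iz_iR_{ij}^2.$$
Therefore,
$$n\ge\lambda\Big[\sin^2\theta\sum_jz_j^p-\varepsilon^2\sum_{i,j}z_iz_j^{p-1}R_{ij}^2\Big].$$
The row and column sums of $(R_{ij}^2)$ are at most one, and $z_iz_j^{p-1}\le z_i^p/p+z_j^p/q$. The double sum is thus at most $\sum_jz_j^p$, which proves the claim. $\square$

We can now prove the upper bound.

**Theorem 3.3.** Under Assumption 1, there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that
$$\operatorname{Tr}X_0\le C_\varepsilon(\nu\log2\nu)^\alpha\operatorname{Tr}H^{-1},\qquad V^*\le C_\varepsilon(2+g)(\nu\log2\nu)^\alpha J^*.$$

*Proof:* We have $\|H^{-1}\|_q\le\|H^{-1}\|^{1/p}(\operatorname{Tr}H^{-1})^{1/q}$ and $n\|H^{-1}\|\le\nu\operatorname{Tr}H^{-1}$. By (3) and Proposition 3.2,
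$$\operatorname{Tr}X_0\le\tfrac12\|Z\|_p\|H^{-1}\|_q\le\tfrac12(C_p\nu)^{1/p}\operatorname{Tr}H^{-1}$$
whenever $\alpha<1/p<1$ and $p\ne2$.

Fix $\alpha_1\in(\alpha,1)$, with $\alpha_1<1/2$ if $\alpha<1/2$, and choose
$$\frac1p=\alpha+\frac{\alpha_1-\alpha}{\log_2(2\nu)}.$$
Then $p\ne2$, and $\sin\theta-\varepsilon$ is at least a constant multiple of $1/\log2\nu$. Hence $C_p=O(\log2\nu)$, with a constant depending only on $\varepsilon$. This proves the first bound. The second follows from $V^*\le\operatorname{Tr}X_0$ and Lemma 2.2. $\square$

## 4 A worst-case construction for the SDP model

In this section, we build a tree of identical cells. Each cell couples two groups of states whose time scales are ordered in opposite directions. The Lyapunov inequalities force the trace of $X$ to grow from one layer of cells to the next. The SDP therefore greatly overestimates the benefit of controlling the root.

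### 4.1 Construction of the plants

Fix $\delta>0$ with $8\delta<\alpha$ and $\alpha+\delta<1$. Set
$$\beta=\alpha-\delta/2,\qquad\theta_0=\pi\beta/2,\qquad\varepsilon_1=\frac{\varepsilon+\sin\theta_0}2,\qquad\eta=\frac{\varepsilon-\varepsilon_1}2.$$
Then $\sin\theta_0<\varepsilon_1<\varepsilon$. We will choose an integer $L\ge2$, then a number $\varrho>1$, and finally let the depth $d$ tend to infinity.

A *cell* consists of a hub $r$ and states $a_1,\dots,a_L,b_1,\dots,b_L$. The first layer has one cell, whose hub is the root $0$. Each state $b_j$ in a layer $k<d$ is the parent of one cell in layer $k+1$. Thus
$$n=(2L+1)\frac{L^d-1}{L-1},\qquad L^d\le n\le5L^d.$$

Let $E$ be the symmetric weighted adjacency matrix with the following edges:

- $r$ to $a_j$, with weight $\eta L^{-1/2}$;
- $a_j$ to $b_j$, with weight $\varepsilon_1$;
- $b_j$ to the hub of its child cell, with weight $\eta$.

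The three families give matrices of norm at most $\eta$, $\varepsilon_1$ and $\eta$, respectively. Hence $\Delta:=-E$ satisfies $\|\Delta\|\le\varepsilon$. Let $H$ be diagonal, with
$$h_0=1,\qquad h_r=n\ \ (r\ne0),\qquad h_{a_j}=n\varrho^{\,j},\qquad h_{b_j}=n\varrho^{\,L+1-j}.$$
Then $\kappa=\varrho^Ln$ and $\operatorname{Tr}H^{-1}\le2$.

Put $\tau=n^{-\alpha/2+4\delta}$. In Case 2, take $B_2=\tau e_0$. In Case 1, take $B_2=[\tau e_0,\ 0]$, and let the two subsystems consist of the states at even and odd distance from the root. Since the graph is a tree, Assumption 1 holds in both cases.

### 4.2 Growth of the trace along the tree

The multiplier for a single cell comes from a classical extremal function for the conjugate function inequalities.

**Lemma 4.1.** There are real $L\times L$ matrices $F_0$ and $Z_0\succ0$ with the following properties.

- (a) $F_0$ is upper triangular with unit diagonal.
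- (b) $\|Z_0^{-1/2}(F_0-Z_0)Z_0^{-1/2}\|\le\sin\theta_0$.
- (c) $Z_0\succeq c_\beta L^\beta yy^\top$ for every monotone sequence $y\in[0,L^{-1/2}]^L$, where $c_\beta>0$ depends only on $\beta$.

*Proof:* Let $(F_0)_{jk}$ be the coefficient of $z^{k-j}$ in $(1-z)^{-\beta}$. This gives (a). For $x\in\mathbb C^L$ and $\hat x(t)=\sum_jx_je^{-ijt}$,
$$x^*F_0x=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{it})^{-\beta}|\hat x(t)|^2dt.$$
The function $(1-e^{it})^{-\beta}$ has argument in $[-\theta_0,\theta_0]$ and real part at least $|t|^{-\beta}\cos\theta_0$. Hence $S=\operatorname{sym}F_0\succ0$, and
$$F_0=S^{1/2}(I+\Omega)S^{1/2},\qquad\Omega^\top=-\Omega,\qquad\|\Omega\|\le\tan\theta_0.$$
Take $Z_0=S/\cos^2\theta_0$. The norm in (b) equals $\cos^2\theta_0\,\|\Omega-\tan^2\theta_0\,I\|$, which is at most $\sin\theta_0$.

For $y$ as in (c), the vector $L^{1/2}y$ is a convex combination of indicators of possibly empty intervals. Thus $|\hat y(t)|\le L^{-1/2}\min\{L,\pi/|t|\}$. Since $\beta<1$, it follows that $\int_{-\pi}^\pi|\hat y|^2|t|^\beta dt=O(L^{-\beta})$. Parseval's identity and the Cauchy–Schwarz inequality now give $(y^\top x)^2\le O(L^{-\beta})\,x^\top Sx$ for real $x$. This proves (c). $\square$

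Let $(X,K)$ be feasible for (2), and let $K_1$ be the first row of $K$. In both cases,
$$H_\pm X+XH_\pm+\tau(e_0K_1X+XK_1^\top e_0^\top)\succeq I.$$
In Case 1, the inequality for $H_-$ follows by conjugation with $U$. Define
$$T=H^{1/2}XH^{-1/2},\qquad P=\operatorname{sym}T,\qquad\widetilde P=P+\tau\operatorname{sym}(e_0K_1XH^{-1/2}).$$
Then $\widetilde P\succeq\pm\operatorname{sym}(ET)$. By (1),
$$\big|(Ex)^\top Ty+(Ey)^\top Tx\big|\le2(x^\top\widetilde Px)^{1/2}(y^\top\widetilde Py)^{1/2}.\tag{7}$$
Outside row and column $0$, the matrix $P$ agrees with $\widetilde P\succeq0$. Writing $x_v=X_{vv}=T_{vv}=P_{vv}$, we also have
$$T_{vw}=\frac{2h_v}{h_v+h_w}P_{vw},\qquad|T_{vw}|\le\sqrt{h_v/h_w}\,\sqrt{x_vx_w}.\tag{8}$$

For a cell, call a vector *admissible* if it is supported on the $a_j$ or on the $b_j$, and its entries there form a monotone sequence in $[0,L^{-1/2}]$. Let $\varphi$ be the maximum of $y^\top Py$ over admissible $y$. Put
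$$f_a=L^{-1/2}\sum_je_{a_j},\qquad f_b=L^{-1/2}\sum_je_{b_j}.$$
The weights in the first identity of (8) are monotone along each group and lie in $[0,2]$. Therefore,
$$|f^\top Te_v|,\ |e_v^\top Tf|\le2\sqrt{\varphi x_v}\qquad(f\in\{f_a,f_b\},\ v\ne0).\tag{9}$$

In layer $k$, let $\mathsf a_k$, $\mathsf b_k$ and $\mathsf r_k$ be the sums of $x_v$ over the $a$-states, the $b$-states and the hubs, respectively. As exceptions, we set $\mathsf r_1=x_0/n$ and $\mathsf r_{d+1}=0$. Let $\varphi_k$ be the sum of $\varphi$ over the cells in layer $k$.

**Lemma 4.2.** There is a constant $C_0\ge1$, depending only on $\varepsilon$ and $\delta$, with the following property. For every $L$, one can choose $\varrho$, independently of $d$, so that every feasible pair satisfies
$$L^\beta\varphi_k+\mathsf a_k+\mathsf b_k\le C_0\mathsf b_k+\mathsf r_k+\mathsf r_{k+1}\qquad(1\le k\le d),\tag{10}$$
$$\mathsf r_{k+1}\le C_0\big(\varphi_{k+1}+\sqrt{\mathsf b_k\varphi_{k+1}}\big)\qquad(1\le k<d),\tag{11}$$
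$$\eta\,\mathsf b_k\le4\sqrt{(\mathsf a_k+\mathsf b_k)\mathsf r_{k+1}}+2\sqrt{\mathsf b_k\varphi_{k+1}}\qquad(1\le k<d).\tag{12}$$

*Proof:* Fix a cell. Let $T_a,T_b,P_a,P_b$ be the principal submatrices on its two groups, and put $s=\operatorname{Tr}T_a+\operatorname{Tr}T_b$. Let $s'$ be the sum of $x_r$ over its hub and the hubs of its children, counting the root as $x_0/n$.

Write $\mathcal E$ for any scalar, or any matrix entrywise, bounded in absolute value by $C(L,\varepsilon,\delta)\varrho^{-1/2}(s+s')$. By (8), $T_{rv}=\mathcal E$ when $r$ is one of these hubs and $v$ belongs to either group. Hence the $(a,b)$ block of $\operatorname{sym}(ET)$ is
$$G=\tfrac{\varepsilon_1}2(T_a^\top+T_b)+\mathcal E,$$
and (7) implies
$$\begin{bmatrix}P_a&G\\G^\top&P_b\end{bmatrix}\succeq0.\tag{13}$$

Put $N=F_0-Z_0$. By Lemma 4.1(b),
$$\frac1{\varepsilon_1}\begin{bmatrix}\sin\theta_0\,Z_0&N^\top\\N&\sin\theta_0\,Z_0\end{bmatrix}\succeq0.$$
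Pairing this matrix with (13) gives
$$\Big(1-\frac{\sin\theta_0}{\varepsilon_1}\Big)\langle Z_0,P_a+P_b\rangle\le\langle F_0,T_a\rangle+\langle F_0^\top,T_b\rangle+\mathcal E.$$
By (8) and the opposite orders of the time scales, the strictly upper part of $T_a$ and the strictly lower part of $T_b$ are $\mathcal E$. The right side is therefore $s+\mathcal E$. Lemma 4.1(c) yields
$$L^\beta\varphi\le Cs+\mathcal E,$$
where $C$ does not depend on $L$.

Next, pair (13) with the positive semidefinite matrix
$$\begin{bmatrix}(\varepsilon_1/2)I&-I\\-I&(2/\varepsilon_1)I\end{bmatrix}.$$
This gives $s\le4\varepsilon_1^{-2}\operatorname{Tr}T_b+\mathcal E$. Combining the two estimates, we obtain
$$L^\beta\varphi+2s\le C_0\operatorname{Tr}T_b+\mathcal E.$$
Choose $\varrho$ so that the last error is at most $s+s'$. Summing over the layer proves (10).

Now consider a cell with hub $r\ne0$. Let $b$ be its parent, and let $a$ be the $a$-state adjacent to $b$. Then
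$$Ef_a=\eta e_r+\varepsilon_1f_b,\qquad Ee_r=\eta f_a+\eta e_b,\qquad Ee_b=\varepsilon_1e_a+\eta e_r.$$
Apply (7) to the pairs $(f_a,e_r)$ and $(e_b,e_r)$:
$$
\begin{aligned}
\eta x_r+\varepsilon_1f_b^\top Te_r+\eta f_a^\top Pf_a+\eta e_b^\top Tf_a&\le2\sqrt{\varphi x_r},\\
\varepsilon_1T_{ar}+\eta x_r+\eta f_a^\top Te_b+\eta x_b&\le2\sqrt{x_bx_r}.
\end{aligned}
$$
Using (8) and (9), and dropping nonnegative terms, we get
$$\eta x_r\le4\sqrt{\varphi x_r}+2\sqrt{\varphi x_b},\qquad\eta x_b\le4\sqrt{(x_a+x_b)x_r}+2\sqrt{\varphi x_b}.$$
The first inequality implies $x_r\le16\eta^{-2}\varphi+4\eta^{-1}\sqrt{\varphi x_b}$. Summing over layer $k+1$ and applying the Cauchy–Schwarz inequality proves (11) and (12), after enlarging $C_0$. $\square$

**Proposition 4.3.** One can fix $L$ and $\varrho$, depending only on $\varepsilon$ and $\delta$, so that every feasible pair with $x_0/n\le\varphi_1$ satisfies
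$$\operatorname{Tr}X\ge(n/5)^{\alpha-\delta}\varphi_1.$$

*Proof:* Suppose that $k<d$ and
$$\mathsf r_k\le\tfrac12L^\beta\varphi_k.\tag{14}$$
By (10) and (11),
$$\tfrac12L^\beta\varphi_k+\mathsf a_k+\mathsf b_k\le3C_0(\mathsf b_k+\varphi_{k+1}).\tag{15}$$

If $\mathsf b_k>\varphi_{k+1}$, put $t=\varphi_{k+1}/\mathsf b_k$. Then $\mathsf a_k+\mathsf b_k\le6C_0\mathsf b_k$ and $\mathsf r_{k+1}\le2C_0\sqrt t\,\mathsf b_k$. Inequality (12) gives $\eta\le16C_0t^{1/4}$. In every case, therefore,
$$\mathsf b_k\le(16C_0/\eta)^4\varphi_{k+1}.$$
Substituting into (11) and (15), we find a constant $C_1\ge2C_0$, independent of $L$, such that
$$\mathsf r_{k+1}\le C_1\varphi_{k+1},\qquad L^\beta\varphi_k\le C_1\varphi_{k+1}.$$

Choose $L$ with $L^{\delta/2}\ge2C_1$, and take $\varrho$ from Lemma 4.2. Then (14) passes from $k$ to $k+1$, and $\varphi_{k+1}\ge L^{\alpha-\delta}\varphi_k$. The hypothesis gives (14) for $k=1$.

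In the last layer, (10) and (14) give $L^\beta\varphi_d\le2C_0\mathsf b_d$. Hence $\operatorname{Tr}X\ge\mathsf b_d\ge L^{(\alpha-\delta)d}\varphi_1$, and $L^d\ge n/5$. $\square$

### 4.3 The cost of the designed controller

We now convert the growth of the trace into a lower bound on the true closed-loop cost.

**Theorem 4.4.** Let $\varepsilon\in(0,1)$ and $\gamma<\alpha$. In each case of Assumption 1, there are a constant $C=C(\varepsilon,\gamma)$ and a sequence of plants with the following properties.

- (a) The dimensions $n$ tend to infinity, and consecutive dimensions have ratio at most $C$.
- (b) $\kappa\le Cn$, $g\le1$ and $J(0)\le1/(1-\varepsilon)$.
- (c) Every feasible pair of (2) with $V(X,K)\le2V^*$ satisfies $J(K)\ge n^\gamma$.

*Proof:* Use the plants above with $8\delta\le\alpha-\gamma$ and $d$ sufficiently large. Parts (a) and (b) follow from the construction, Lemma 2.2 and $g\le\tau/(1-\varepsilon)$. All asymptotic estimates below are uniform over the pairs in (c).

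**Step 1: the SDP value.** By Theorem 3.3, $\operatorname{Tr}X_0\le n^{\alpha+\delta}$ for large $d$. Put
$$t=\frac{n^{-(\alpha+\delta)/2}}\tau,\qquad X'=tX_0+\frac I{2(1-\varepsilon)n},\qquad K_1'=\frac{e_0^\top(X')^{-1}}{2\tau}.$$
In Case 1, let the second row of $K'$ be zero. The pair $(X',K')$ has the required block structure, and
$$H_\pm X'+X'H_\pm\succeq H/n\succeq I-e_0e_0^\top.$$
The feedback contributes exactly $e_0e_0^\top$, so the pair is feasible. By (4), $K_1'X'K_1'^\top\le1/(2t\tau^2)$. Hence $V^*=O(n^{(\alpha+\delta)/2}/\tau)$.

For a pair in (c), write $V=V(X,K)$. We obtain
$$V=O(n^{\alpha-7\delta/2}),\qquad\tau V=o(\sqrt n),\qquad\tau\sqrt V=O(n^{9\delta/4}).\tag{16}$$

**Step 2: the root entry satisfies $x_0=o(1)$.** We have $\|K_1X\|\le V$ and $|K_1Xe_0|\le\sqrt{x_0V}$. In particular, $\widetilde P_{00}\le x_0+\tau\sqrt{x_0V}$.

By (8), there is an admissible $y$ in the first cell such that
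$$f_b^\top Te_0=2y^\top Pe_0=2y^\top\widetilde Pe_0-\tau K_1XH^{-1/2}y.$$
The last term has absolute value at most $\tau V/\sqrt n$. Applying (7) to $(f_a,e_0)$ therefore gives
$$\eta x_0\le4\sqrt{\varphi_1\big(x_0+\tau\sqrt{x_0V}\big)}+\tau V/\sqrt n.$$

Fix $w>0$, and suppose that $x_0\ge w$. By (16), for large $d$,
$$\varphi_1\ge\frac{\eta^2x_0}{64\,(1+\tau\sqrt{V/w})}\ge c\,x_0n^{-9\delta/4}\ge\frac{x_0}n,$$
where $c>0$ does not depend on $d$. Proposition 4.3 then gives $V\ge c'n^{\alpha-13\delta/4}$ with $c'>0$ independent of $d$. This contradicts (16). Thus $x_0<w$ for all large $d$.

**Step 3: the control effort.** Let $W_c\preceq X$ be the closed-loop Gramian for $A=-H_+$. Put
$$y=H_+^{-1}e_0=H^{-1/2}(I+\Delta)^{-1}e_0.$$
Then $\frac12\le y_0\le\frac1{1-\varepsilon}$ and $\|y-y_0e_0\|\le\frac1{(1-\varepsilon)\sqrt n}$. Consequently,
$$(y^\top W_cy)^{1/2}\le\frac{\sqrt{x_0}+\sqrt{V/n}}{1-\varepsilon}=o(1).$$
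Multiplying the Lyapunov equation for $W_c$ by $y^\top$ and $y$, we find
$$
\begin{aligned}
\tfrac14\le\|y\|^2&=2e_0^\top W_cy+2\tau y_0K_1W_cy\\
&\le2(y^\top W_cy)^{1/2}\Big(\sqrt{x_0}+\tau y_0(K_1W_cK_1^\top)^{1/2}\Big).
\end{aligned}
$$
It follows that $\tau^2K_1W_cK_1^\top\to\infty$. For large $d$, we conclude that $J(K)\ge\tau^{-2}=n^{\alpha-8\delta}\ge n^\gamma$. $\square$

**Corollary 4.5.** Fix $\varepsilon\in(0,1)$ and either case of Assumption 1. Let $\Gamma_\varepsilon(N)$ be the supremum of $V^*/J^*$ over all plants with $g\le1$ and $\min\{n,\kappa\}\le N$. Then
$$\lim_{N\to\infty}\frac{\log\Gamma_\varepsilon(N)}{\log N}=\frac2\pi\arcsin\varepsilon.$$
The limit is the same if both $n$ and $\kappa$ are required to be at most $N$.

*Proof:* Theorem 3.3 gives the upper bound. The plants of Theorem 4.4 satisfy $V^*/J^*\ge(1-\varepsilon)n^\gamma/2$. By parts (a) and (b), for every large $N$ one of them has $\max\{n,\kappa\}\le N$ and $n$ at least a constant multiple of $N$. Let $\gamma$ increase to $\alpha$. $\square$

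**Remark 4.6.** A common Lyapunov matrix also protects against time-varying parameters, but this does not explain the loss. In Case 2, let $A(t)$ be any piecewise constant path in the polytope, with transition matrix $\Psi(t,s)$. The ordered eigenvalues of $-A(t)$ dominate those of $(1-\varepsilon)H$. Horn's inequality for singular values of products [14] gives
$$\|\Psi(t,s)\|_2^2\le\operatorname{Tr}e^{-2(1-\varepsilon)(t-s)H}.$$
Integrating over $s$ shows that, with $K=0$ and unit white noise, the total state variance of our plants is at most $1/(1-\varepsilon)$.

## 5 Conclusions and future work

For symmetric stable plants with identity weights, bounded static gain, and either two subsystems or two vertices, the worst-case loss of the guaranteed cost SDP has exponent exactly $\frac2\pi\arcsin\varepsilon$. This exponent governs both the reported bound and the true cost of the designed controller. The lower bound applies to every feasible solution within a factor two of optimality, so it limits the model in [3] whichever solver is used.

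The result is asymptotic. The constants in the construction are large, and we make no claim about typical plants of moderate size. A factor $N^{o(1)}$ remains between our two bounds on $\Gamma_\varepsilon(N)$. It would also be useful to determine the exponent for three or more subsystems or vertices.

## Appendix A. A trace inequality for matrices with positive definite symmetric part

In this appendix, we prove Lemma 3.1. Let $1<q<2$, and write $T=P+iQ$ with $P\succ0$ and $Q$ Hermitian. We use the following published result, obtained by applying the main theorem of [13] to the function $|t|^q$.

**Theorem A.1** [13]. For Hermitian matrices $P,Q$ and $q>0$, there is a positive measure $\mu$ on $\mathbb R^2$ such that
$$\|xP+yQ\|_q^q=\int|xa+yb|^q\,d\mu(a,b)\qquad\text{for all }x,y\in\mathbb R.$$

Replacing $(a,b)$ by $(-a,-b)$ where necessary, we may assume that $a\ge0$ almost everywhere. The function $|a+ib|^q$ is $\mu$-integrable.

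**Lemma A.2.** $\operatorname{Re}\operatorname{Tr}T^q=\int\operatorname{Re}(a+ib)^q\,d\mu$.

*Proof:* For $\operatorname{Im}s>0$, the matrix $-i(Q+sP)$ has positive definite Hermitian part. Therefore,
$$f(s)=\operatorname{Tr}\big(-i(Q+sP)\big)^q-(-is)^q\operatorname{Tr}P^q$$
is holomorphic in the upper half-plane and continuous on its closure. For large $|s|$,
$$f(s)=(-is)^q\big[\operatorname{Tr}(P+Q/s)^q-\operatorname{Tr}P^q\big]=O(|s|^{q-1}).$$
Since $q<2$, the residue theorem gives $f(i)=\frac1\pi\int_{\mathbb R}f(s)(1+s^2)^{-1}ds$. Taking real parts, we obtain
$$\operatorname{Re}\operatorname{Tr}T^q=\|P\|_q^q+\frac{\cos(\pi q/2)}\pi\int_{\mathbb R}\frac{\|Q+sP\|_q^q-\|sP\|_q^q}{1+s^2}\,ds.$$

The same formula applies to a scalar $a+ib$ with $a>0$, and it is immediate for $a=0$. Integrate the scalar formula against $\mu$ and use Theorem A.1. Fubini's theorem applies because
$$\big||b+sa|^q-|sa|^q\big|\le q(1+|s|)^{q-1}|a+ib|^q.\qquad\square$$

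**Lemma A.3.** $\|T\|_q^q\le\int|a+ib|^q\,d\mu$.

*Proof:* Let $\mathbb E$ denote the average over $w$ on the unit circle. The equation $X=I+T^*X^{-1}T$, studied in [15], has a solution with $I\preceq X\preceq I+T^*T$ by Brouwer's theorem. It gives the factorization
$$I+i(wT+\bar wT^*)=(I+i\bar wT^*X^{-1})\,X\,(I+iwX^{-1}T).$$
Applying Jensen's formula to the determinants of the two outer factors yields
$$\mathbb E\log|\det(I+i(wT+\bar wT^*))|\ge\log\det X.\tag{17}$$
For a scalar $T=\sigma\ge0$, equality holds because $\sigma<X$. Thus
$$\ell(\sigma):=\log\frac{1+\sqrt{1+4\sigma^2}}2=\mathbb E\log|1+2i\sigma\operatorname{Re}w|.$$
The function $\ell$ is increasing. Also, $\ell(e^t)$ is convex in $t$, since $\sigma\ell'(\sigma)=1-(1+4\sigma^2)^{-1/2}$ is increasing.

The polar decomposition of $X^{-1/2}T$ gives $T=X^{1/2}W(X-I)^{1/2}$ with $W$ unitary. Let $\xi_j$ be the eigenvalues of $X$. By Horn's inequality [14], the singular values $\sigma_j$ of $T$ are weakly log-majorized by the numbers $\sqrt{\xi_j(\xi_j-1)}$. Hence
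$$\sum_j\ell(\sigma_j)\le\sum_j\ell\Big(\sqrt{\xi_j(\xi_j-1)}\Big)=\log\det X.$$
Together with (17), this shows that
$$\sum_j\mathbb E\log|1+2i\sigma_j\operatorname{Re}w|\le\mathbb E\log|\det(I+i(wT+\bar wT^*))|.$$

Apply this inequality to $tT$ and integrate against $t^{-q-1}dt$ over $t>0$. All integrands are nonnegative. For real $x$, the integral $\int_0^\infty\log|1+itx|\,t^{-q-1}dt$ is a fixed positive multiple of $|x|^q$. Therefore,
$$\|T\|_q^q\;\mathbb E|\operatorname{Re}w|^q\le\mathbb E\|P\operatorname{Re}w-Q\operatorname{Im}w\|_q^q=\mathbb E|\operatorname{Re}w|^q\int|a+ib|^q\,d\mu,$$
where the equality follows from Theorem A.1 and rotation invariance. $\square$

*Proof of Lemma 3.1:* Put $\omega_0=\pi/(2q)=\pi/2-\theta$. We first verify the scalar estimate of [11, 12]. On $[0,\pi/2)$, the function
$$k(\omega)=\frac{1+\tan\omega_0\cos q\omega}{\cos^q\omega}$$
has derivative
$$k'(\omega)=\frac{q\,[\sin\omega-\tan\omega_0\sin((q-1)\omega)]}{\cos^{q+1}\omega}.$$
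The ratio $\sin\omega/\sin((q-1)\omega)$ is decreasing, because $t\cot t$ is decreasing, and it equals $\tan\omega_0$ at $\omega_0$. Hence $k\le k(\omega_0)=(\sin\theta)^{-q}$.

By homogeneity and continuity,
$$|a+ib|^q+\cot\theta\,\operatorname{Re}(a+ib)^q\le(\sin\theta)^{-q}a^q\qquad(a\ge0).$$
Integrating against $\mu$, and using Lemmas A.2 and A.3 together with $\int a^q\,d\mu=\|P\|_q^q$, completes the proof. $\square$
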